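# Unlearning Has a Price: The Runtime of LRSAO on Jump as a Function of the Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The LRSAO algorithm of Bendahi, Fradin and Lerasle selects auxiliary objectives by Q-learning, with learning rate $\alpha$, discount factor $\gamma$ and a penalty $r$ for neutral moves. For $r$ in a certain interval, it optimizes $\mathrm{Jump}_\ell$ in expected time $\Theta(n^2/\ell^2+n\log n)$. Its authors asked how far this interval can be extended and conjectured that efficiency is lost as $r\to0$.

We answer the question and prove the conjecture, for fixed $\alpha$ and $2\le\ell\le(1/2-\varepsilon)n$. Above the interval, the expected runtime is infinite. For penalties of order $n$ below it, the term $(n/\ell)^2$ becomes $(n/\ell)^3,(n/\ell)^4,\dots$ at explicit thresholds, the exponent being capped at $\ell+1$. Between thresholds these bounds are tight up to constant factors. For $\gamma\le1/(n+1)$, we determine the logarithm of the expected runtime up to constant factors for every penalty. As $r\to0$ the expected runtime becomes $2^{\Theta(n)}$, even for $\ell=2$. Finally, for $n^\varepsilon\le\ell\le n^{1-\varepsilon}$ and $\gamma\le1-\varepsilon$, the best penalty gives $n^{\Theta(\log(2+\gamma n))}$, so polynomial time requires $\gamma=O(1/n)$.

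**Keywords:** Evolutionary Algorithms, Reinforcement Learning, EA+RL, Lower Bounds

## 1 Introduction

An auxiliary objective can guide local search through one region of a landscape and be useless in the next. An agent that selects objectives must therefore be able to give up a choice that once paid off. Bendahi, Fradin and Lerasle [3] obtain this *unlearning* by charging a penalty $r$ whenever the selected objective cannot distinguish parent from offspring. Their algorithm, LRSAO, optimizes $\mathrm{Jump}_\ell$ in expected time $\Theta(n^2/\ell^2+n\log n)$ provided that

$$\Big(\frac1{\alpha(1-\gamma)}-1\Big)(n-\ell-1)<r<\frac1{\alpha\gamma}.\tag{H}$$

For fixed $\alpha$, this asks for a penalty $\Omega(n)$ and a discount factor $O(1/n)$, although a typical improvement earns a reward of only $1$. The authors expected good performance on a larger interval, and conjectured that it is lost as $r\to0$.

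In this work, we analyze the same algorithm on the same benchmark without (H). Three traps govern its runtime.

1. **The edge of the plateau.** The target objective earns a reward of order $n$ each time it leads the search back from the right plateau to the local optimum. Unlearning it takes about $\log(1+n/r)$ penalties in close succession, on a plateau where the search drifts backward.
2. **The slope.** For very small $r$, flat objectives inherit positive values from neighboring states. The agent then ignores the target on a stretch where it is strictly increasing.
3. **The local optimum.** For $r>1/(\alpha\gamma)$, the agent can discard every objective that leaves the local optimum.

We prove lower bounds from these traps and upper bounds that match them. For fixed $\alpha$, $\gamma\le1-\varepsilon$ and $n^\varepsilon\le\ell\le n^{1-\varepsilon}$, the expected runtime is polynomial *if and only if* $r=\Omega(n)$ and $r\le1/(\alpha\gamma)$. For such gaps, efficiency is thus lost as soon as $r=o(n)$, long before $r$ approaches zero.

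## 2 Related Works

The EA+RL method was introduced by Buzdalova and Buzdalov [5]. Its behavior in the presence of a harmful objective was analyzed for greedy selection in [1] and for random exploration in [4]. Antipov and Buzdalova [2] studied $\mathrm{Jump}_\ell$ with two bridge objectives and obtained $O(n^2\log(n)/\ell)$ using restarts. Recently, Oliveto et al. [8] showed that suitably tuned rewards and penalties make a reinforcement learning hyper-heuristic optimal on LeadingOnes for its two mutation operators. That algorithm does not use Q-learning.

The closest work is [3], which is to our knowledge the only analysis of LRSAO. Its lower bound $\Omega(n^2/\ell^2)$ already exploits repeated returns to the local optimum, in the case where one penalty makes any $Q$-value negative. We remove that restriction, and we **(1)** locate the penalties at which the runtime exponent changes, **(2)** cover arbitrarily small penalties and **(3)** quantify the cost of larger discount factors.

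Some of our ingredients are classical. Reward cycles are known to distract learning agents [7, 9]. Lemma 6 uses the standard symmetrization of birth-and-death chains [6]. Lemma 9 draws the moves out of each position in advance, as in the stack representation of random walks used in [10].

## 3 Problem Statement

### 3.1 The Three Objectives

The *position* of $x\in\{0,1\}^n$ is its number $y$ of ones. Let $m=n-\ell-1$. The objectives of [3] equal $y$ on the following sets of positions, and $0$ elsewhere:

- the target $\mathsf J=\mathrm{Jump}_\ell$ on $[\ell+1..m]\cup\{n\}$;
- $\mathsf L=\mathrm{LeftBridge}$ on $[0..\ell+1]$;
- $\mathsf R=\mathrm{RightBridge}$ on $[m..n]$.

We call $[0..\ell]$ the *left plateau*, $[\ell+1..m]$ the *slope* and $[m+1..n-1]$ the *right plateau*. The increments from $y$ to $y+1$ are as follows.

| $y$ | $0..\ell-1$ | $\ell$ | $\ell+1$ | $\ell+2..m-2$ | $m-1$ | $m$ | $m+1..n-2$ | $n-1$ |
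|---|---|---|---|---|---|---|---|---|
| $\mathsf L$ | 1 | 1 | $-(\ell+1)$ | 0 | 0 | 0 | 0 | 0 |
| $\mathsf J$ | 0 | $\ell+1$ | 1 | 1 | 1 | $-m$ | 0 | $n$ |
| $\mathsf R$ | 0 | 0 | 0 | 0 | $m$ | 1 | 1 | 1 |

### 3.2 The Algorithm

The parameters are $\alpha,\gamma\in(0,1)$ and $r>0$. The *state* is $s=\mathsf J(x)$, so both plateaus have state $0$. Write $V(s)=\max_aQ[s,a]$. Starting from $x=0^n$ and $Q\equiv0$, LRSAO repeats the following until $x=1^n$.

1. Flip a uniformly random bit of $x$ to obtain a proposal $x'$.
2. Select $a\in\{\mathsf L,\mathsf J,\mathsf R\}$ uniformly among the maximizers of $Q[s,\cdot]$.
3. Let $\Delta=a(x')-a(x)$. Replace $x$ by $x'$ if $\Delta\ge0$. The reward is $\Delta$ if $\Delta>0$, it is $-r$ if $\Delta=0$, and it is $0$ otherwise.
4. With $s'$ the new state, set $Q[s,a]\leftarrow(1-\alpha)Q[s,a]+\alpha\,(\text{reward}+\gamma V(s'))$.

The runtime $T$ is the number of iterations. Every bit must be flipped at least once, so $T\ge n$ and, by the coupon collector bound, $\mathbb E(T)\ge n\ln n$.

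## 4 Notation and the Standing Assumption

### 4.1 Notation

We write $a^+$ (resp. $a^-$) for an iteration that selects $a$ and proposes to move up (resp. down). Set

$$M=\frac m{1-\gamma},\qquad\beta=1-\alpha(1-\gamma),\qquad\varphi(z)=\beta z-\alpha r.$$

A penalized move within a plateau applies $\varphi$ to the selected entry, and

$$\varphi^i(z)=\beta^i\Big(z+\frac r{1-\gamma}\Big)-\frac r{1-\gamma}.\tag{A}$$

The central quantities are

$$\kappa=\frac{\ln(1+m/r)}{\ln(1/\beta)},\qquad k=\lceil\kappa\rceil,\qquad p=\min\{\ell,\kappa/2\}.$$

By (A), $\varphi^k(M)\le0$. The left inequality of (H) says exactly that $\kappa<1$.

A *visit* starts with a move from $m$ to $m+1$ and ends when $m$ or $n$ is reached. During a visit, an iteration selecting $\mathsf L$ or $\mathsf J$ accepts either proposal, and we call it a *free step*. A free step is an *exit* if it leads to $m$, and is *inner* if it stays on the plateau.

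### 4.2 The Standing Assumption

Unless stated otherwise, $\alpha\in(0,1)$ and $\varepsilon\in(0,1/4)$ are constants, $n$ is sufficiently large, and

$$2\le\ell\le(1/2-\varepsilon)n,\qquad0<\gamma\le1-\varepsilon.$$

The values of $\ell$, $\gamma$ and $r$ may depend on $n$. Implicit constants depend only on $\alpha$ and $\varepsilon$, and on $\rho$ where it appears. In particular, $\kappa=\Theta(\ln(1+m/r))$.

We also set $\mu=4\ell(n-\ell+1)/n^2$. Then $1/n\le\mu\le\min\{1-\varepsilon^2,4\ell/n\}$, so $\ln(1/\mu)=\Omega(\ln(n/\ell))$.

## 5 Runtime Analysis of LRSAO

### 5.1 Main Results

The first theorem covers the discount factors suggested in [3].

**Theorem 1 (Runtime for Every Penalty).** *Let $\gamma\le1/(n+1)$ and $0<r\le1/(\alpha\gamma)$. Put $w=\min\{n,\ \ln(1+1/r)/\ln(1/\gamma)\}$. Then*

$$\ln\mathbb E(T)=\Theta\Big(\ln n+p\ln\frac n\ell+w\ln\frac{en}w\Big).$$

*Moreover, $\mathbb E(T)$ equals $(n/\ell)^p$ up to a factor polynomial in $n$ and $1+1/r$.*

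For example, $r=1$ and $\ell=\sqrt n$ give $\mathbb E(T)=n^{\Theta(\log n)}$. If $r\le\gamma^n$, then $\mathbb E(T)=2^{\Theta(n)}$ for every $\ell$ in our range, which proves the conjecture of [3] there.

For penalties of order $n$ we obtain the runtime up to constant factors. Let

$$\rho_0=\infty,\qquad\rho_i=\frac1{(1-\alpha)^{-(2i-1)}-1}\quad(i\ge1).$$

**Theorem 2 (A Staircase of Exponents).** *Fix $i\ge1$ and $\rho\in(\rho_i,\rho_{i-1})$. If $r=\rho m$ and $r\le1/(\alpha\gamma)$, then*

$$\mathbb E(T)=\Theta\Big(\Big(\frac n\ell\Big)^{1+\min\{i,\ell\}}+n\log n\Big).$$

Here $\gamma=O(1/n)$, so the first threshold $\rho_1m=(1/\alpha-1)m$ is the lower end of (H) up to a factor $1+o(1)$. For $\alpha=0.8$, the thresholds $\rho_i$ are $1/4,\,1/124,\,1/3124,\dots$ The experiments of [3] use this $\alpha$ with $r\approx n/4$. Taking $r=0.24\,m$ instead already turns $(n/\ell)^2$ into $(n/\ell)^3$.

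**Theorem 3 (Limits of Tuning).** *Let $\alpha,\gamma\in(0,1)$ be arbitrary, possibly depending on $n$.*

1. *If $r>1/(\alpha\gamma)$, then $\mathbb P(T=\infty)>0$.*
2. *For every $r>0$, $\mathbb E(T)=\Omega(n^2/\ell^2+n\log n)$, with an absolute constant.*

**Corollary 4 (The Cost of the Discount Factor).** *Let $n^\varepsilon\le\ell\le n^{1-\varepsilon}$. Then $\mathbb E(T)$ is polynomial in $n$ if and only if $r=\Omega(n)$ and $r\le1/(\alpha\gamma)$. Moreover,*

$$\inf_{r>0}\mathbb E(T)=n^{\Theta(\ln(2+\gamma n))}.$$

Subsections 5.2 and 5.3 collect the tools. Subsections 5.4 to 5.6 treat the three traps, Subsection 5.7 proves the upper bounds, and Subsection 5.8 combines them. When proving a lower bound on $\mathbb E(T)$, we assume that $T<\infty$ almost surely, since otherwise there is nothing to prove.

### 5.2 Some Properties of the Q-Table

Most of the following facts appear in [3]. We prove them here because we need them without (H).

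**Lemma 5.** *For all $\alpha,\gamma\in(0,1)$ and $r>0$, the following hold before time $T$.*

1. *All entries lie in $(-r/(1-\gamma),M)$, and each row has at most one positive entry.*
2. *On the slope, $Q[s,\mathsf J]\ge0$. Hence a negative entry there is never used again, and we call it* eliminated. *Also $Q[m,\mathsf J]=Q[\ell+1,\mathsf L]=0$.*
3. *Once $\mathsf J$ moves up from a slope state $s$, the position never falls below $s$, and $V(s)\ge\alpha$ whenever the position exceeds $s$. We then call $s$* locked.
4. *Until the first visit, $\mathsf J$ and $\mathsf R$ are each used at most once in state $0$, and their entries there lie in $\{0,-\alpha r\}$. During this period $Q[0,\mathsf L]>0$ from the first $\mathsf L^+$ on, which occurs no later than the first move to $\ell+1$.*
5. *An update in state $0$ maps an entry $z$ to at least $\varphi(\min\{z,0\})$, and to at least $\min\{z,0\}$ if it is not penalized. Once $\mathsf R^+$ occurs on the right plateau, $\mathsf R$ is selected until the end.*
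6. *While $Q[m,\mathsf R]\ge0$, an iteration at position $y$ moves up with probability $(n-y)/n$ if $y\notin\{\ell+1,m\}$, and with at least half this probability otherwise.*

*Proof.* (1) Except in the last iteration, rewards lie in $[-r,m]$, so the bounds follow by induction. An entry cannot be selected while another entry of its row is positive.

(2) On the slope, $\mathsf J$ is never penalized and never leaves the slope, so induction gives $Q[s,\mathsf J]\ge0$. The two named entries only see rejections, which multiply them by $\beta$.

(3) An upward move makes $Q[s,\mathsf J]\ge\alpha$, and rejections keep the entry positive. So $\mathsf J$ is always selected at $s$ afterwards.

(4) On the left plateau, $\mathsf L$ is never penalized. By (2), its entry stays nonnegative, and is positive from the first $\mathsf L^+$ on. Before that, a use of $\mathsf J$ or $\mathsf R$ takes place at position $0$ or $1$. As $\ell\ge2$, it sets the entry to $-\alpha r$, which excludes a second use.

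(5) The new entry is $\beta z+\alpha\cdot\text{reward}$ if the state remains $0$. Otherwise it is at least $(1-\alpha)z+\alpha\cdot\text{reward}$, by (2). Both are at least $\beta\min\{z,0\}+\alpha\cdot\text{reward}$, which gives the bounds. The step $\mathsf R^+$ maps $z$ to $\beta z+\alpha$, which is positive or larger than $z$. Thus $\mathsf R$ becomes the unique maximizer, and rejections $z\mapsto\beta z$ preserve this.

(6) Only $\mathsf L$ at $\ell+1$ and $\mathsf J$ at $m$ reject an upward proposal. By (2), neither is the unique maximizer. ∎

### 5.3 Key Lemma for the Right Plateau

Consider the walk on $[0..n]$ that accepts every proposal. An *excursion* is a path of this walk from $m+1$ until it hits $m$. If it has $U$ upward moves, its length is $2U+1$, and it can touch $n$ only if $U\ge\ell$.

The selection of an objective is independent of the current proposal, and no free step follows a move made by $\mathsf R$ on the right plateau. We may therefore draw a fresh excursion at the start of each visit and let the free steps follow it. A visit that ends with an exit executes its whole excursion and has $2U$ inner steps.

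**Lemma 6 (Excursion Lemma).**

1. *For every integer $i\ge0$, $\mathbb P(U\ge i)\le\mu^i$ and $\mathbb P(U=i\mid U\ge i)\ge1-\mu$.*
2. *For every integer $h\ge1$, an excursion has $U\ge h$ or touches $n$ with probability at least $(\ell/(en))^{\min\{h,\ell\}}$.*
3. *For all parameters, $\mathbb E(T)\ge\frac n{\ell+1}\,\mathbb E(\text{number of visits})$.*
4. *A visit has $O(1)$ free steps in expectation. From any time on, the expected number of iterations selecting $\mathsf R$ on the right plateau is $O(n\log n)$.*

*Proof.* (1) The transition matrix of the walk, restricted to $[m+1..n]$, is diagonally similar to a symmetric tridiagonal matrix $A$. Its diagonal is zero and its off-diagonal entries are $\sqrt{(n-y)(y+1)}/n$ for $y\in[m+1..n-1]$. These are largest at $y=m+1$, so $\|A\|^2\le\mu$. With $v$ the unit vector of position $m+1$,

$$\mathbb P(U=i)=\frac{m+1}n\,\|A^iv\|^2.$$

Hence $\mathbb P(U=i+1)\le\mu\,\mathbb P(U=i)$. Summing gives $\mathbb P(U\ge i+1)\le\mu\,\mathbb P(U\ge i)$, and both claims follow.

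(2) Going up and down $h$ times has probability at least $(\ell/(2n))^h$. Going straight to $n$ has probability $\ell!/n^\ell\ge(\ell/(en))^\ell$.

(3) Given the past, an iteration starts a visit with probability at most $(\ell+1)/n$.

(4) The first claim follows from (1). Each selection of $\mathsf R$ moves up with probability at least $1/n$. After the first such move, Lemma 5(5) leaves at most $\sum_{i\le\ell}n/i$ iterations in expectation. ∎

### 5.4 The First Trap: The Edge of the Plateau

Since $V(m)\ge0$, an exit made by $\mathsf J$ maps its entry $z$ to at least

$$\psi(z)=(1-\alpha)z+\alpha m.$$

This keeps $\mathsf J$ selected for a long time. The difficulty is to show that $\mathsf J$ makes an exit at all. For small $r$, the objective $\mathsf L$ must first be unlearned, and what happens next depends on where this occurs. We handle this by coupling two openings of the run.

**Lemma 7 (Edge Trap).** *For every $r>0$, $\mathbb E(T)\ge n^{-O(1)}\mu^{-p}$.*

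*Proof.* If $r>m/2$, then $p=O(1)$ and the claim is trivial. Let $r\le m/2$, and put

$$\kappa'=\frac{\ln\big(1+\alpha(1-\gamma)m/(2r)\big)}{\ln(1/\beta)}\ge\kappa-O(1),\qquad h=\min\{\ell,\lceil\kappa'/2\rceil\}\ge p-O(1).$$

*Step 1: the trap.* Say that the trap is *set* if $\ell+1$ is locked and $\mathsf J$ makes an exit with an entry at least $-\alpha r$. Afterwards $Q[0,\mathsf J]\ge\alpha m/2$, and row $0$ changes only during visits.

By (A), $\varphi^i(\alpha m/2)>0$ for $i<\kappa'$. An excursion with $U<h$ has $2U<\kappa'$ and does not touch $n$. The visit is then made entirely by $\mathsf J$, and its exit restores $Q[0,\mathsf J]\ge\alpha m$. So the run cannot finish before a visit has $U\ge h$. By Lemma 6(1), the expected remaining time is at least $\mu^{-h}$.

*Step 2: two openings.* Opening I is the single iteration $\mathsf L^+$, of probability $1/3$. Opening II is $\mathsf R^+,\mathsf J^-,\mathsf L^+$, of probability $1/(6n)$. Both end at position $1$ with $Q[0,\mathsf L]=\alpha$. The other two entries of row $0$ equal $0$ after I and $-\alpha r$ after II. In both cases, condition also on the first iteration at $\ell+1$ being $\mathsf J^+$. This has probability at least $1/6$ and locks $\ell+1$.

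Let $\sigma$ be the first time after the opening at which $Q[0,\mathsf L]\le0$. Before $\sigma$, only $\mathsf L$ is used in state $0$ and $V(0)=Q[0,\mathsf L]$. The two continuations thus have the same law up to $\sigma$. Let $F$ be the event that $\sigma<T$ and the position at $\sigma$ is $m$, $m+1$ or $m+2$.

- If this position is $m$ or $m+1$, use opening I. At the next iteration at $m+1$, the objective $\mathsf J$ is a maximizer. It makes an exit with probability at least $1/6$.
- If it is $m+2$, use opening II. The last step applied $\varphi$ to a positive number, so $Q[0,\mathsf L]\in(-\alpha r,0]$ and $\mathsf L$ is selected again. With probability at least $1/2$ it moves to $m+1$, and its entry becomes at most $-\alpha r$. Now $\mathsf J$ is a maximizer, and it makes an exit with probability at least $1/6$.

So the trap is set with probability $\Omega(\mathbb P(F)/n)$, where $\mathbb P(F)$ refers to the common continuation.

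*Step 3: the probability of $F$.* At the start of a visit before $\sigma$, let $i\ge1$ be minimal with $\varphi^i(Q[0,\mathsf L])\le0$, and let $u=\lceil i/2\rceil$. Call the visit *critical* if $U\ge\min\{u,\ell\}$.

A noncritical visit is made entirely by $\mathsf L$ and ends with an exit. Within it, $\sigma$ can occur only through that exit, and then $F$ holds.

A critical visit with $u<\ell$ has $U=u$ with conditional probability at least $1-\mu$, by Lemma 6(1). Such an excursion avoids $n$, is at $m+2$ after $2u-1$ steps, and is at $m+1$ after $2u$ steps. As $i\in\{2u-1,2u\}$, the event $F$ holds.

Follow the first $N=\lfloor\mu^{-\ell}/2\rfloor$ visits, stopping at the first critical visit or at $\sigma$. We stop at a critical visit with $u\ge\ell$ with probability at most $N\mu^\ell\le1/2$. Hence one of two cases holds.

- With probability at least $1/4$ we do not stop. On this event $T>N$, so $\mathbb E(T)=\Omega(\mu^{-\ell})$.
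- $\mathbb P(F)\ge(1-\mu)/4$. Then Steps 1 and 2 give $\mathbb E(T)=\Omega(\mu^{-h}/n)$.

Both imply the claim. ∎

For Theorem 2 we cannot lose polynomial factors. We must also rule out that several short visits unlearn $\mathsf J$ more easily than one long visit.

**Lemma 8 (Edge Trap for Linear Penalties).** *Under the assumptions of Theorem 2, $\mathbb E(T)=\Omega((n/\ell)^{h+1})$ with $h=\min\{i,\ell\}$.*

*Proof.* Here $\gamma=O(1/n)$. With probability $\Omega(1)$, the run starts with $\mathsf R^+,\mathsf L^+$, the first iteration at $\ell+1$ is $\mathsf J^+$, and the first visit is a single exit by $\mathsf L$. Condition on this event. Before that exit, $Q[0,\mathsf L]\le1+\gamma M=O(1)$. After it,

$$Q[0,\mathsf L]\le-\alpha r+O(1),\qquad Q[0,\mathsf R]=-\alpha r,\qquad Q[0,\mathsf J]=0.$$

Since $\rho<\rho_{h-1}$, we have $(1-\alpha)^{2h-3}(1+\rho)>\rho$. Fix $\delta\in(0,1)$ with $(1-\alpha)^{2h-3}(1-\delta+\rho)>\rho$. By (A),

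$$\varphi^{2h-2}\big((1-\delta)m\big)\ge-\alpha r+\Omega(m).\tag{B}$$

Fix an integer $g$ with $(1-\alpha)^g(1+\rho)\le\delta$, so that $\psi^g(z)\ge(1-\delta)m$ for all $z\ge-r$. Put

$$W=h(g+h+1),\qquad N=\lfloor2^{-W-1}(n/\ell)^h\rfloor.$$

If $N<W$, then $n/\ell=O(1)$ and the claim is trivial, so assume $N\ge W$.

Consider the next $N$ proposals made on the right plateau, padded with downward ones after time $T$. Each is upward with conditional probability at most $\ell/n$. Call the sequence *sparse* if its first $W$ terms are downward and any $W$ consecutive terms include at most $h-1$ upward ones. This has probability at least

$$2^{-W}\big(1-N2^W(\ell/n)^h\big)\ge2^{-W-1}.$$

We show by induction that, on a sparse sequence, $\mathsf J$ is selected in all $N$ steps. A visit made by $\mathsf J$ would perform its $h$-th upward move within its first $2h-1\le W$ steps. So each such visit has at most $h-1<\ell$ upward moves, has at most $2h-1$ steps, and avoids $n$.

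The first $W$ steps are exits, during which $Q[0,\mathsf J]\ge0$. At any later step, the preceding $W$ steps contain $g+h$ consecutive downward moves. The last $g$ of these are exits, after which $Q[0,\mathsf J]\ge(1-\delta)m$. At most $h-1$ upward moves, and hence at most $2h-2$ inner steps, have occurred since. Both $\varphi$ and $\psi$ are increasing, and $\varphi(z)\le z\le\psi(z)$ on $[-r/(1-\gamma),m]$. Thus the entry is at least the left side of (B), and $\mathsf J$ is selected again.

There are therefore at least $N/(2h)$ visits with probability $\Omega(1)$. Lemma 6(3) concludes the proof. ∎

### 5.5 The Second Trap: The Slope

The bound of Lemma 7 stops growing once $p=\ell$, so for constant $\ell$ it is only polynomial. The next lemma shows that the runtime nevertheless keeps growing as $r\to0$.

**Lemma 9 (Slope Trap).** *Let $c=\alpha^2(1-\alpha)^2/2$. Let $j\ge1$ be an integer with $r\le(c\gamma)^j$ and $q:=(\ell+j+2)/n\le1/8$. Then*

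$$\mathbb E(T)\ge\frac{(8q)^{-j}}{4n^2}.$$

*Proof.* Put $b=m-2-j$. At positions $b+1,\dots,b+j$, both $\mathsf L$ and $\mathsf R$ accept every proposal with a penalty, and a proposal is upward with probability at most $q$. With probability $(n-b)/(3n)\ge1/n$, the first iteration at $b$ is $\mathsf J^+$ and locks $b$. Condition on this event.

For each $i\in[1..j]$, draw in advance the objective $a_i$ first selected at $b+i$ and the sequence $\xi_i$ of directions proposed there. Condition on every $a_i$ being $\mathsf L$ or $\mathsf R$ and every $\xi_i$ starting with "down". This has probability at least $(\frac23\cdot\frac78)^j\ge2^{-j}$.

We now trace the entry at $b+i$ back to the locked state $b$. Among the first $N\ge1$ terms of $\xi_i$, let $D\ge1$ be the number of downs, and let $u(i,N)$ be the number of ups after the last down. For $i\ge2$, let $N'$ be the index of the $D$-th up in $\xi_{i-1}$. Define

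$$S(1,N)=u(1,N),\qquad S(i,N)=u(i,N)+S(i-1,N').$$

*Step 1: $S$ is small.* For fixed $i$ and $N$, the variable $S(i,N)$ is a sum of $i$ lengths of runs of ups. The first length is at least $t$ with probability at most $q^t$.

Given the sequences of higher index, each later length is at least $t+1$ with probability at most $q^t$. Indeed, that run ends at an up of prescribed rank, so $t$ prescribed gaps between consecutive ups must be empty, and these gaps are independent.

If $S(i,N)\ge2j$, these events hold for some nonnegative integers $t_1+\dots+t_i=j$. There are at most $4^j$ such choices, so

$$\mathbb P\big(S(i,N)\ge2j\big)\le(4q)^j.$$

*Step 2: crossing is unlikely.* Consider the walk that starts at $b+1$, follows the sequences $\xi_i$, and returns from $b$ to $b+1$. An attempt from $b+1$ that reaches $b+j+1$ before $b$ has $j$ ups within its first $2j-1$ steps. This also has probability at most $(4q)^j$.

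Let $N_0=\lfloor(4q)^{-j}/(2j+2)\rfloor$. By a union bound, with probability at least $1/2$ the first $N_0$ attempts fail and $S(i,N)<2j$ for all $i\le j$ and $N\le N_0$. Assume this.

*Step 3: the flat objectives stay selected.* We claim that during the next $N_0$ iterations only $a_i$ is used at $b+i$, and that after its $N$-th use

$$Q[b+i,a_i]\ge\alpha(\alpha\gamma)^i(1-\alpha)^{S(i,N)}-ir.\tag{C}$$

The right side is at least $2^j(c\gamma)^j-jr>0$, so (C) keeps $a_i$ selected.

We prove (C) by induction on time. The quantity $v=Q[b+i,a_i]+r$ is positive and is updated by $v\leftarrow(1-\alpha)v+\alpha\gamma V(s')$, with $V(s')\ge0$. Hence

$$v\ge(1-\alpha)^{u(i,N)}\,\alpha\gamma\,V(b+i-1),$$

where $V$ is taken at the last downward move from $b+i$. For $i=1$, this value is at least $\alpha$ by Lemma 5(3). For $i\ge2$, the $D$-th downward move from $b+i$ follows the $D$-th upward move from $b+i-1$, with no iteration at $b+i-1$ in between. So (C) for $(i-1,N')$ applies, and it yields (C) for $(i,N)$.

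The run therefore follows the walk of Step 2, and $T>N_0$. Altogether,

$$\mathbb E(T)\ge\frac1n\cdot2^{-j}\cdot\frac12\cdot\frac{(4q)^{-j}}{2j+2}\ge\frac{(8q)^{-j}}{4n^2}.\qquad∎$$

### 5.6 The Third Trap: The Local Optimum

*Proof of Theorem 3.* (1) Note that $\alpha r>1/\gamma>1$. The following finite sequence of iterations has positive probability, because each selected objective is a maximizer.

- Start with $\mathsf R^+,\mathsf J^+$, so that $Q[0,\mathsf R]=Q[0,\mathsf J]=-\alpha r$.
- Reach $\ell$ using $\mathsf L$, repeat $\mathsf L^-$ until $Q[0,\mathsf L]\le1$, and then perform $\mathsf L^+$. Now $z_0:=Q[0,\mathsf L]\in(0,1]$.
- Climb to $m$ using $\mathsf J$, and perform $\mathsf L^+$. This gives $Q[m,\mathsf L]=\alpha(\gamma z_0-r)<0$.
- Exit using $\mathsf L$. Its entry becomes $z_1=(1-\alpha)z_0-\alpha r\in(-\alpha r,-\alpha)$.
- Perform $\mathsf R^+$. Then $v:=Q[m,\mathsf R]=\alpha(1+\gamma z_1)<1-\alpha$.
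- Exit using $\mathsf L$ again. Its entry becomes $(1-\alpha)z_1-\alpha r+\alpha\gamma\max\{v,0\}<-\alpha r$, so $V(0)=-\alpha r$.
- If $v\ge0$, perform $\mathsf R^-$ a large number $N$ of times and then $\mathsf R^+$. This gives $Q[m,\mathsf R]=(1-\alpha)\beta^Nv+\alpha(1-\alpha\gamma r)<0$. Exit using $\mathsf J$.

The run is now at $m$, where both $\mathsf L$ and $\mathsf R$ are eliminated. From then on, $\mathsf J$ rejects every proposal.

(2) We adapt the lower bound argument of [3]. With probability at least an absolute constant, the run starts with $\mathsf R^+,\mathsf L^+$ and the first iteration at $\ell+1$ is $\mathsf J^+$. Then $Q[0,\mathsf J]\ge0>Q[0,\mathsf R]$ until $m+2$ is reached. Up to that time, each visit begins with a free step, which is an exit with probability $1-\ell/n$. So the expected number of visits is $\Omega(n/\ell)$. Lemma 6(3) and $\mathbb E(T)\ge n\ln n$ finish the proof. ∎

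### 5.7 Matching Upper Bounds

**Lemma 10 (Moderate Penalties).** *Let $\gamma M\le r\le1/(\alpha\gamma)$ and $h=\min\{\ell,\lceil(\kappa+1)/2\rceil\}$. Then*

$$\mathbb E(T)=O\Big(\frac n\ell\Big(\frac{en}\ell\Big)^h+n\log n\Big).$$

*Proof.* As $-r+\gamma V(s')<0$, a penalized update makes any nonpositive entry negative. So $\mathsf L$ is used at most once in each state of $[\ell+3..m]$, and $\mathsf R$ at most once in each state of $[\ell+1..m-2]$.

*Step 1: after the first visit starts, the position stays at least $m$.* Until this fails, Lemma 5(4,5) gives $V(0)\ge Q[0,\mathsf R]\ge-\alpha r$, hence $1+\gamma V(0)\ge0$. Thus $Q[m,\mathsf R]$ stays nonnegative, and once positive it stays positive.

The first visit is started either by $\mathsf L$, which is then eliminated at $m$, or by $\mathsf R$ while $V(0)>0$, which makes $Q[m,\mathsf R]>0$. In both cases $\mathsf L$ is never selected at $m$ again. No other objective accepts the move to $m-1$. In particular, $Q[m,\mathsf R]\ge0$ and $Q[0,\mathsf R]\ge-\alpha r$ throughout the run.

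*Step 2: the number of visits.* Call a visit *long* if it has at least $k+1$ inner steps. Consider the first $k+1$ inner steps of a long visit.

- If one of them uses a negative entry, that entry falls below $-\alpha r$ and is never used again. This happens in at most two visits.
- Otherwise, all of them use nonnegative entries. Any entry is negative after $k$ applications of $\varphi$, a nonpositive entry is negative after one, and at most one entry is positive. So both $Q[0,\mathsf L]$ and $Q[0,\mathsf J]$ pass from nonnegative to negative. This happens in at most one visit, since all later updates of $Q[0,\mathsf L]$ are penalized.

There are thus at most three long visits. By Lemma 6(2) and $\lceil(k+1)/2\rceil=\lceil(\kappa+1)/2\rceil$, each visit is long or final with conditional probability at least $(\ell/(en))^h$. The expected number of visits is therefore at most $4(en/\ell)^h$.

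*Step 3: the total time.* Let $N_y$ be the expected number of iterations at $y$, and $D_y$ the expected number of downward moves from $y$. The upward moves from $y$ outnumber the downward moves from $y+1$ by at most one. By Lemma 5(6),

$$N_y\le\frac{2n}{n-y}\,(1+D_{y+1}).$$

By Lemma 5(4) and the first paragraph, $D_y\le2$ for all $y\le m$ other than $\ell+2$ and $m-1$. For these two, $D_{\ell+2}\le N_{\ell+2}=O(1)$ and $D_{m-1}\le N_{m-1}=O(n/\ell)$. Hence $\sum_{y<m}N_y=O(n\log n+n^2/\ell^2)$.

Step 2 gives $N_m=O\big(\frac n\ell(\frac{en}\ell)^h\big)$, and Lemma 6(4) bounds the time on the right plateau by $O((en/\ell)^h+n\log n)$. As $h\ge1$, the claim follows. ∎

For smaller penalties, flat objectives can have positive entries, and the run may even return to the left plateau.

**Lemma 11 (Small Penalties).** *Let $r\le(1-\gamma)/\gamma$. Then $\mathbb E(T)\le4ne^n$. Moreover, if $j$ is an integer with $1\le j\le\varepsilon n/2$ and $\gamma^jM\le r$, and $d=2j+2$, then*

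$$\mathbb E(T)=O(n^2\log n)\cdot\Big(\frac{en}d\Big)^d\Big(\frac{en}\ell\Big)^{p+5}.$$

*Proof.* Lemma 5(1) gives $1+\gamma V(0)>0$, so $Q[m,\mathsf R]\ge0$ at all times. By Lemma 5(6), from any position the run goes straight to $n$ with probability at least $n!/(4n^n)\ge e^{-n}/4$. This proves the first bound.

*Step 1: positive values spread only a short distance.* Let $Z$ consist of $\ell+2$, $m-1$ and the currently locked states. This set only grows. We claim that

$$V(s)<\gamma^{\operatorname{dist}(s,Z)}M\qquad\text{for }s\in[\ell+2..m-1].$$

For $s\in Z$ this is Lemma 5(1). For $s\notin Z$, we have $Q[s,\mathsf J]=0$, and every other update averages the old entry with $-r+\gamma V(s\pm1)$. The claim follows by induction on time.

If $\operatorname{dist}(s,Z)\ge j$, then $-r+\gamma V(s\pm1)$ has been negative at all times so far. Any move out of such a state therefore locks it or eliminates one of its entries. Call a new lock or elimination a *mark*. A run has at most $3n$ marks.

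*Step 2: visits have few inner steps.* The run travels from the right plateau back to the left plateau at most once. Indeed, no state can be locked before such a return is completed. Without locks, the state $\ell+2+j$ has distance at least $j$ from $Z$, so it can be left only twice. Two returns would require leaving it four times.

Put $z_i=\varphi^i(0)$, a decreasing sequence, and apply Lemma 5(4,5).

- Until the return, if there is one, $Q[0,\mathsf R]\ge z_1$. So $\mathsf L$ is only used with an entry at least $z_1$, and $Q[0,\mathsf L]\ge z_2$.
- From the return until the next visit, $\mathsf L$ is not penalized in state $0$. So $Q[0,\mathsf L]\ge z_2$, and hence $Q[0,\mathsf R]\ge z_3$.
- Afterwards, $\mathsf R$ is not penalized in state $0$.

Thus $Q[0,\mathsf R]\ge z_3$ always. Any entry falls below $z_3$ after $k+3$ applications of $\varphi$, and a nonpositive entry does so after four. A visit therefore has at most $k+7$ inner steps. By Lemma 6(2) with $h=\lceil k/2\rceil+4$, each visit is final with conditional probability at least $(\ell/(en))^{p+5}$.

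*Step 3: rounds.* We split the run into rounds. A round first waits until the position is some $y\ge\ell+2$. Below $\ell+2$, the position increases by at least $\varepsilon/2$ per iteration in expectation, so this takes expected time $O(n)$. The round then performs $d$ iterations, except that if a visit starts, the round ends when this visit does. By Lemma 6(4), a round has conditional expected length $O(n\log n)$.

By Lemma 5(6), with probability at least $d!/(2n^d)\ge\frac12(d/(en))^d$ all these iterations move up until $d$ are done or a visit starts.

If a visit starts, Step 2 applies. If not, then $y+d\le m$, and all previously locked states are at most $y$. So either a new state is locked on the way, or the state $y+j$ has distance at least $j$ from $Z$ when it is left. In both cases a mark occurs.

Each round thus produces a mark or ends the run with conditional probability at least $\frac12(d/(en))^d(\ell/(en))^{p+5}$. At most $3n+1$ rounds do so, which proves the bound. ∎

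### 5.8 Combining the Bounds

*Proof of Theorem 2.* We have $\gamma M=O(1)\le r$ and $\beta\to1-\alpha$. The condition $\rho_i<\rho<\rho_{i-1}$ gives $2i-3<\kappa<2i-1$ for large $n$, so $\lceil(\kappa+1)/2\rceil=i$. Lemma 10 gives the upper bound. Lemma 8 and $\mathbb E(T)\ge n\ln n$ give the lower bound. ∎

*Proof of Theorem 1.* Let $\lambda=\ln(1+1/r)$ and $G(x)=x\ln(en/x)$. The function $G$ is increasing and subadditive on $(0,n]$. From $w\ln n\le\lambda$ and the definition of $\kappa$,

$$G(w)=O(\lambda+1),\qquad\lambda=O(\kappa),\qquad\kappa=O(\ln n+\lambda).\tag{D}$$

We first show that

$$p\ln\frac1\mu-O(\ln n)\le\ln\mathbb E(T)\le p\ln\frac{en}\ell+O\big(\ln n+G(w)\big).\tag{E}$$

The left inequality is Lemma 7. For the right one, note that $\gamma M<1$ and distinguish three cases.

- If $r\ge1$, apply Lemma 10, where $h\le p+2$.
- If $r<1$ and $w\ge\varepsilon n/4$, then $G(w)=\Omega(n)$ and the first bound of Lemma 11 suffices.
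- Otherwise, take $j=\lceil w\rceil+1$ in Lemma 11. Then $\gamma^jM\le\gamma^w<r$ and $G(d)\le2G(w)+G(6)$.

Since $1/\mu\ge n/(4\ell)$, (D) and (E) give $|\ln\mathbb E(T)-p\ln(n/\ell)|=O(\ln n+\lambda)$. This is the second assertion.

For the first assertion, (E) gives the upper bound. Together with $T\ge n$, it also gives $\ln\mathbb E(T)=\Omega(\ln n+p\ln(n/\ell))$. It remains to show that $\ln\mathbb E(T)=\Omega(G(w))$.

If $w<100\ell$, then $G(w)\le100\,G(\ell)=O(\ell\ln(n/\ell))$. Also $G(w)=O(\kappa+1)$ by (D). Hence $G(w)=O(1+p\ln(n/\ell))$, which suffices.

If $w\ge100\ell$, let $j=\lfloor w/100\rfloor\ge\ell$. From $r/(1+r)\le\gamma^w$ we obtain $r\le2\gamma^w\le(c\gamma)^j$ for large $n$. Moreover $q\le3j/n\le3w/(100n)$, so $q\le1/8$ and $1/(8q)\ge en/w$. Lemma 9 gives $\ln\mathbb E(T)\ge G(w)/200-O(\ln n)$, which suffices because $T\ge n$. ∎

*Proof of Corollary 4.* By Theorem 3, a finite expected runtime requires $r\le1/(\alpha\gamma)$. Since $1/\mu\ge n^\varepsilon/4$, Lemma 7 gives

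$$\mathbb E(T)\ge n^{\varepsilon p/2-O(1)}.$$

As $\ell\to\infty$, a polynomial runtime forces $\kappa=O(1)$, that is, $r=\Omega(n)$. Conversely, $r=\Omega(n)$ and $r\le1/(\alpha\gamma)$ imply $\kappa=O(1)$ and $\gamma M=O(1)\le r$. Lemma 10 then gives a polynomial bound.

For $r\le1/(\alpha\gamma)$ and $\ell\ge n^\varepsilon$, we have $p=\Omega(\ln(1+\alpha\gamma m))$. With $T\ge n$, the display gives the lower bound on the infimum. For the upper bound, take $r=(1-\gamma)/\gamma$. Then $M/r\le\gamma n/\varepsilon^2$ and $\ln(1/\gamma)\ge\varepsilon$. So Lemma 11 applies with $j$ and $p$ both $O(\ln(2+\gamma n))$. ∎

## 6 Conclusion and Future Work

For $2\le\ell\le(1/2-\varepsilon)n$, no choice of parameters improves the order of the runtime found in [3]. The upper end of (H) is the exact limit beyond which LRSAO can be stuck forever. For fixed $\alpha$, its lower end is asymptotically the point where $(n/\ell)^2$ becomes $(n/\ell)^3$. Lowering the penalty by a small constant factor below that point preserves the order of the runtime exactly when $(n/\ell)^3=O(n\log n)$. The larger interval expected in [3] therefore exists for large gaps, but not for small ones.

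Several questions remain. For superpolynomially small penalties, Theorem 1 does not in general give the leading constant of $\ln\mathbb E(T)$. Theorem 2 leaves out the threshold values $\rho=\rho_i$, and we have not treated gaps $\ell=n/2-o(n)$. Finally, our bounds concern the expected time of a single run. It would be interesting to know how much of the loss outside (H) restarts can recover.
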